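# A Sharp Volume Threshold for Local Graph Partitioning Using Heat Kernel Pagerank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much volume a sweep of heat kernel pagerank needs in the worst case. Let $S$ have volume $s$ and Cheeger ratio at most $h$, and suppose that a fixed fraction $p$ of $S$ is to serve as seeds at temperature $t$, where $h$ is small, $ht$ is large, and $t\le s^{1/10}$. Below a constant multiple of the volume $se^{ht/(1-p)}$, all sweep cuts can have Cheeger ratio at least $1/2$. Just above this volume, we find the worst-case ratio to within a factor $O(\sqrt{\log\log s})$. For the parameters of Chung's algorithm the threshold is $s^{11/3}$, rather than the claimed $2s$, and at volume $s^{11/3+\epsilon}$ the worst-case ratio is $\Theta(\min\{1,\sqrt{h/\epsilon}\})$ for small $\epsilon\ge1/\log s$.

## 1. Introduction

Many local partitioning algorithms spread probability from a seed vertex, sort the vertices by probability per unit of degree, and return the best initial segment of this order. Such an algorithm is judged against a target set $S$ of volume $s$ and Cheeger ratio at most $h$. Three quantities matter: the Cheeger ratio of the output, the bound $Ks$ on its volume, and the fraction $p$ of $S$ that can serve as seeds.

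Following [Spielman and Teng 04], it was shown in [Andersen et al. 06] that PageRank achieves the Cheeger bound $O(\sqrt h)$ up to the square root of a logarithm. It was claimed in [Chung 09, Theorem 7.3] that heat kernel pagerank removes the logarithm, with $K=2$, $p=1/4$, and a single sweep at temperature $t=2h^{-1}\log s$. Later, [Kwok and Lau 12] and [Oveis Gharan and Trevisan 12] obtained the ratio $O(\sqrt{h/\epsilon})$ with $K=O(s^\epsilon)$ by sweeping a random walk after every step. Related continuous-time results appear in [O'Donnell and Witmer 12]. Kwok and Lau left open whether their analysis is tight.

The closest lower bound is in [Chan et al. 17]. On a noisy hypercube, random walk methods explore only Hamming balls, and small balls expand although a small sparse cut exists. The failure of the bound $O(\sqrt h)$ for constant $K$ is thus implicit in that work. The example does not tell us how much volume is needed, or which ratio a given volume buys.

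In this paper we address both questions. Put
$$\eta=\frac h{1-p},\qquad z=\log K-\eta t,$$
and suppose that $p$ is fixed, $\eta$ is small, $\eta t$ is large, and $t\le s^{1/10}$. We will show that if $z$ is below a negative constant, the sweep at temperature $t$ can fail to find any ratio below $1/2$. If $z$ lies between $1$ and a small multiple of $\eta t$, the worst-case ratio is
$$\min\left\{1,\ \sqrt{\frac1t\Big(\log s+\frac{\log^2K}{z}\Big)}\right\},$$
up to a factor $O\big(\sqrt{\log(2+\log s/\log K)}\big)$. This factor is a constant at the temperature used in [Chung 09].

The two terms under the square root come from different graphs. The graph for the first term defeats every seed and every nonnegative combination of lazy random walks, so it also shows that the analysis of Kwok and Lau is tight for $s^{-1/10}\le h\le 1/2$. The upper bound holds in every graph and uses only the sweep at temperature $t$. Its main tool is an inequality from [Sağlam 18].

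## 2. Preliminaries

Graphs are finite, simple, and connected. We write $d_v$ for the degree of $v$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the set of edges leaving $S$. The *Cheeger ratio* of $S$ is $h_S=|\partial S|/\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$, and $\chi_S$ is its indicator function.

Let $W$ be the transition matrix of the simple random walk, and let $L=I-W$ and $H_t=e^{-tL}$. *Heat kernel pagerank* with seed $u$ and temperature $t$ is $\rho_{t,u}=H_t(u,\cdot)$. It is the distribution at time $t$ of the walk from $u$ that jumps at rate 1. Matrices act on functions as on column vectors. We use the inner product $\langle f,g\rangle=\sum_vd_vf(v)g(v)$ and its norm. Then $L$ is self-adjoint, and
$$\langle g,Lf\rangle=\sum_{x\sim y}(g(x)-g(y))(f(x)-f(y)).$$

The *sweep* of a distribution $\rho$ lists the vertices in decreasing order of $\rho(v)/d_v$. A *segment* is a nonempty initial part of the list. All our results hold however ties are broken. We write $\kappa_{t,u}(x)$ for the least Cheeger ratio of a segment of $\rho_{t,u}$ with volume at most $x$, and set it to 1 if there is no such segment.

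For a set $R$, let $L_R$ be the restriction of $L$ to $R$. Its least eigenvalue $\lambda_R$ is the *Dirichlet eigenvalue* of $R$. The *restricted heat kernel* $e^{-tL_R}$ describes the walk killed on leaving $R$.

We use four known results.

(F1) [Chung 07] If $|\partial U|\ge\phi\,\mathrm{vol}(U)$ for all $U\subseteq R$, then $\lambda_R\ge\phi^2/2$.

(F2) [Sağlam 18, Theorem 1.3] Let $M$ be a symmetric matrix and $x,y$ Euclidean unit vectors, all with nonnegative entries. Then $(x^{T}M^ky)^{1/k}\ge(x^{T}M^jy)^{1/j}$ for positive integers $k\ge j$ of the same parity.

(F3) [Carne 85, Varopoulos 85] If a symmetric stochastic matrix $Q$ is supported on the edges of a graph and the diagonal, then $Q^k(u,v)\le2e^{-\mathrm{dist}(u,v)^2/(2k)}$.

(F4) [Bollobás 88] For every large even $N$, there is a cubic graph on $N$ vertices in which every set $U$ satisfies $|\partial U|\ge\frac16\min\{|U|,N-|U|\}$.

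All our examples contain the following structure. Let $K\ge2$, and let $X$ be a set of volume at most $s$. A *reservoir* for $X$ is a pair of further vertex sets $(B,B')$ with $|B||B'|\ge4Ks$, such that $B$ is joined completely to $X\cup B'$ and no other edge meets $B\cup B'$.

**Lemma 2.1.** *If $\mathrm{vol}(T)\le Ks$, then $T$ contains at most a quarter of $B$ and at most a quarter of $B'$. Every vertex of $B\cup B'$ has at least half of its neighbors outside $T$.*

*Proof.* Both $B$ and $B'$ have volume at least $4Ks$, and the degree is constant on each. This gives the first claim. Since $|B||X|\le s$, we have $|B'|\ge4|X|$, and the second claim follows. □

Throughout, $0<p<1$ is fixed, and
$$\eta=h/(1-p),\qquad\tau=\eta t,\qquad z=\log K-\tau.$$
The letters $c$ and $C$ denote small and large positive constants that depend at most on $p$.

## 3. The Restricted Heat Kernel and the Number of Good Seeds

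Oveis Gharan and Trevisan bounded the arithmetic mean, over all seeds, of the probability of staying in $S$. They also proved a bound for half of the seeds, with three times the exponent. We need the exact exponent for each $p$, and we obtain it from the geometric mean. The computation is the classical one behind Picone's inequality.

**Lemma 3.1.** *If $|\partial S|\le h\,\mathrm{vol}(S)$ and $t>0$, then the vertices $u\in S$ with $\rho_{t,u}(S)\ge e^{-\tau}$ have volume at least $p\,\mathrm{vol}(S)$.*

*Proof.* Let $q_t=e^{-tL_S}\chi_S$, so that $0<q_t(u)\le\rho_{t,u}(S)\le1$ on $S$. Summing over the edges inside $S$, we have
$$\frac{\partial}{\partial t}\sum_{u\in S}d_u\log q_t(u)=-\mathrm{vol}(S)+\sum_{u\sim v}\left(\frac{q_t(v)}{q_t(u)}+\frac{q_t(u)}{q_t(v)}\right)\ge-|\partial S|.$$
Hence $\sum_{u\in S}d_u\log(1/q_t(u))\le ht\,\mathrm{vol}(S)$. The lemma follows from Markov's inequality. □

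## 4. An Upper Bound at a Single Temperature

Fix a seed $u$ and let $f_t(v)=\rho_{t,u}(v)/d_v$. Then $f_t=H_tf_0$ and $\|f_0\|\le1$. We first bound the rate at which heat leaves a set.

**Lemma 4.1.** *For $0\le t'<t$ and every nonempty set $T$,*
$$\langle\chi_T,Lf_t\rangle\le\frac{\rho_{t,u}(T)}{t-t'}\,\log\frac{\|f_{t'}\|\sqrt{\mathrm{vol}(T)}}{\rho_{t,u}(T)}.$$

*Proof.* Let $m(y)=\langle\chi_T,H_yf_{t'}\rangle/(\|\chi_T\|\|f_{t'}\|)$. Apply (F2), with even exponents, to the symmetric matrices $D^{1/2}H_\epsilon D^{-1/2}$, where $D$ is the degree matrix. It shows that $y^{-1}\log m(y)$ is nondecreasing on the positive rationals, and so for all $y>0$. Thus $-m'(y)\le y^{-1}m(y)\log(1/m(y))$. Take $y=t-t'$. □

We combine this with a volume-doubling argument like those used for PageRank in [Andersen and Chung 07, Kwok et al. 17]. If the segments expand, then $f_t$ is fairly flat. This forces $\|f_{t'}\|$ to be small for $t'$ close to $t$, and Lemma 4.1 then shows that $f_t$ is flatter still.

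**Theorem 4.2.** *Suppose $\mathrm{vol}(S)\le s$, $h_S\le h$, $Ks\le\mathrm{vol}(G)/2$, $t>0$, and $z\ge1$. Then the seeds $u\in S$ satisfying*
$$\kappa_{t,u}(Ks)^2\le\frac Ct\left(\log s+\frac{\log^2K}{z}\,\log\Big(2+\frac{\log s}{\log K}\Big)\right)$$
*have volume at least $p\,\mathrm{vol}(S)$. Here $C$ is an absolute constant.*

*Proof.* Let $u$ be as in Lemma 3.1. Write $f=f_t$, $\rho=\rho_{t,u}$, $\kappa=\kappa_{t,u}(Ks)$, and
$$\Phi=t\kappa^2,\qquad\theta=1/(Ks),\qquad\Lambda=\lceil\log_2(Ks)\rceil.$$
Since $z\le\log K$, we may assume that $\Phi\ge128\Lambda$. For $y\ge\theta$, the set $T_y=\{f>y\}$ has volume at most $Ks$, so $|\partial T_y|\ge\kappa\,\mathrm{vol}(T_y)$.

Let $x_j=2^{-j}Ks$, let $y_j$ be the least $y\ge\theta$ with $\mathrm{vol}(T_y)\le x_j$, and put $\delta_j=y_{j+1}-y_j$. Then $y_0=\theta$, and $\delta_j=0$ for $j>\Lambda$. For $n\ge0$, let $t_n=(1-2^{-n})t$, and let $J_n$ be the least positive integer with $\|f_{t_n}\|^2\le2^{J_n}\theta$. The sequence $J_n$ is nonincreasing, and $J_0\le\Lambda$.

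For $y_j\le y<y_{j+1}$, we have $x_j/2<\mathrm{vol}(T_y)\le x_j$ and $\rho(T_y)\ge\theta\,\mathrm{vol}(T_y)$. Lemma 4.1 with $t'=t_n$ gives
$$\langle\chi_{T_y},Lf\rangle\le\frac{2^n(J_n+j+1)}{2t}\,\rho(T_{y_j}).$$
Let $g=\int_{y_j}^{y_{j+1}}\chi_{T_y}\,dy$. Its absolute differences along edges sum to at least $\kappa\delta_jx_j/2$, and at most $x_j$ of them are nonzero. Also, $g$ is a nondecreasing 1-Lipschitz function of $f$. By Cauchy–Schwarz,
$$\kappa^2\delta_j^2x_j/4\le\langle g,Lg\rangle\le\langle g,Lf\rangle.$$
Finally, $\rho(T_{y_j})\le x_j\bar y_j$, where $\bar y_j=y_j+\sum_{i\ge0}2^{-i}\delta_{j+i}$. Together these give
$$\delta_j\le\frac{2^{n+1}(J_n+j+1)}{\Phi}\,\bar y_j.\tag{4.1}$$

Taking $n=0$, we get $\delta_j\le\bar y_j/20$ for all $j$. We claim that $\delta_j\le y_j/8$. If this holds for all larger indices, then summing a geometric series gives $\bar y_j\le\frac87y_{j+1}$. Hence $\delta_j\le(y_j+\delta_j)/9$, and the claim follows by downward induction. In particular $\bar y_j\le2y_j$. Summing (4.1), we obtain, for all $n$ and $j$,
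$$\log\frac{y_j}\theta\le\sum_{i<j}\frac{\delta_i}{y_i}\le\frac{2^{n+2}j(J_n+j)}\Phi.\tag{4.2}$$
The claim also gives
$$\|(f-y_j)_+\|\le\sum_{i\ge0}\delta_{j+i}\sqrt{x_{j+i}}\le y_j\sqrt{x_j}.$$

Now take $j=J_n$. Since $2t_{n+1}=t+t_n$, we have
$$\|f_{t_{n+1}}\|^2=\langle f,f_{t_n}\rangle\le y_j+y_j\sqrt{x_j}\,\|f_{t_n}\|\le2y_j.$$
By (4.2), $J_{n+1}\le2+2^{n+4}J_n^2/\Phi$. Thus the numbers $b_n=2^{n+6}J_n/\Phi$ satisfy $b_{n+1}\le b_n^2$ as long as $J_{n+1}\ge4$. Since $b_0\le1/2$, we conclude that
$$J_n\le\max\{4,\ 2^{1-2^n}\Lambda\}.$$

To finish, let $j=\lceil\log_2K\rceil\ge2$, and let $n\ge0$ be least with $2^n\ge1+\log_2(\Lambda/j)$. Then $J_n\le2j$ and $2^n\le C\log(2+\log s/\log K)$. Since $x_j\le s$,
$$e^{-\tau}\le\rho(S)\le s\bar y_j\le2sy_j.$$
So $y_j/\theta\ge e^z/2$, and (4.2) gives $z/4\le z-\log2\le12\cdot2^nj^2/\Phi$. This is the desired bound on $\Phi$. □

## 5. A Lower Bound below the Threshold

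In this section and the next we assume that
$$K\ge2,\qquad\eta\le c,\qquad\eta t\ge C,\qquad t\le s^{1/10},\tag{5.1}$$
where $s$ is an integer. In particular, $s$ is large and $h\ge s^{-1/10}$. We first describe the part common to both constructions.

Let $n$ be the least positive integer with $n(n-5)\ge(1-p-h)s+2$, and let $r=\lfloor(hs-2)/(4n)\rfloor$. Take a clique $X$ on $n$ vertices. Join it completely to a set $A$ of $3r$ vertices and to a set $B$ of $r$ vertices. Complete $B$ to a reservoir with $|B'|=\lceil4Ks/r\rceil$. The volume $s_1=n(n-1)+4rn$ of $X$ satisfies
$$(1-p)s<s_1\le(1-p)s+O(\sqrt s).$$

A *sink* is a vertex with $M$ pendant leaves, where $M$ is chosen last and is very large. Each construction will contain a sink. We add a path $S_0$ and join one or both of its ends to a sink, so that $\mathrm{vol}(S_0)=s-s_1$. Then $S=X\cup S_0$ has volume exactly $s$, and $|\partial S|\le4rn+2\le hs$. For large $M$ we also have $\mathrm{vol}(G)\ge2Ks$.

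The walk leaves $X$ at rate $4rn/s_1=\eta-O(s^{-1/2})$. Within the proofs of Sections 5 and 6, we use $\eta$ for this exact rate. This lowers $\tau$ and raises $z$ by $O(s^{-2/5})$, which affects only the constants.

Let $F_y=H_y\chi_X$ for $0\le y\le t$, so that $\sum_vd_vF_y(v)=s_1$. For a seed $u\in X$, reversibility and the symmetry of $X$ give
$$s_1\,\frac{\rho_{t,u}(v)}{d_v}=nH_t(v,u)\ \begin{cases}=F_t(v)&\text{if }v\notin X,\\ \le F_t(v)&\text{if }v\in X\setminus\{u\}.\end{cases}\tag{5.2}$$
For the inequality, note that $\chi_v-\chi_u$ is an eigenfunction of $W$, so $H_t(v,v)>H_t(v,u)$.

Let $Z$ consist of the sinks, their leaves, and $S_0$. The walk leaves $Z$ at rate at most $n/M$. Hence $F_y\le\delta$ on $Z$, where $\delta=tn/M$ is as small as we please.

Let $x(y)$ and $b(y)$ be the values of $F_y$ on $X$ and on $B$, and let $a(y)$ be its average on $A$. Put $\sigma=s_1/(4\,\mathrm{vol}(B))$. Since $4Ks\le\mathrm{vol}(B)\le5Ks$,
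$$\frac{1-p}{20K}\le\sigma\le\frac1{16K}.\tag{5.3}$$
The walk jumps from $B$ to $X$ at rate $\eta\sigma$. Conditioning on the first exit from $X$, or from $B\cup B'$, gives
$$x(y)=e^{-\eta y}+\eta\int_0^ye^{-\eta(y-w)}\big(\tfrac34a(w)+\tfrac14b(w)\big)\,dw,\tag{5.4}$$
$$b(y)=\eta\sigma\int_0^yG_B(y-w)\,x(w)\,dw.\tag{5.5}$$
Here $G_B(y)=e^{-y}\cosh(y\sqrt{1-\eta\sigma})$ is the probability that the walk from $B$ is in $B$ at time $y$ and has not visited $X$. Note that $\frac12e^{-\eta\sigma y}\le G_B(y)\le1$.

**Lemma 5.1.** *Suppose $K\ge25\tau$ and $a(y)\le1/(100\tau)$ for $y\le t$. Then $b(y)\le1.01\sigma$ for $y\le t$, and $b(t)\ge0.49\sigma$.*

*Proof.* We have $b(y)\le s_1/\mathrm{vol}(B)=4\sigma\le1/(100\tau)$. By (5.4),
$$e^{-\eta y}\le x(y)\le e^{-\eta y}+1/(100\tau).$$
Substituting in (5.5) gives $b(y)\le1.01\sigma$ and $b(t)\ge\frac12\sigma e^{-\sigma\tau}(1-e^{-\tau})\ge0.49\sigma$. □

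**Theorem 5.2.** *Assume (5.1) and $z\le-C$. There are a graph of volume at least $2Ks$ and sets $X\subseteq S$ with $\mathrm{vol}(S)=s$, $h_S\le h$, and $\mathrm{vol}(X)>(1-p)s$, such that $\kappa_{t,u}(Ks)\ge1/2$ for all $u\in X$.*

*Proof.* Replace $K$ by $\max\{K,25\tau\}$, which only strengthens the conclusion. We still have $K\le(1-p)e^\tau/100$, so $e^{-\tau}\le\sigma/5$ by (5.3). Make every vertex of $A$ a sink. By (5.4) and Lemma 5.1,
$$x(t)\le0.2\sigma+0.26\sigma+\delta<b(t).$$
By (5.2), every vertex outside $B\cup B'\cup\{u\}$ comes after all of $B$ in the sweep. A segment $T$ of volume at most $Ks$ cannot contain all of $B$, so $T\subseteq B\cup B'\cup\{u\}$. At least half of the neighbors of $u$ lie in $X\setminus T$. With Lemma 2.1, this gives $h_T\ge1/2$. □

## 6. A Lower Bound above the Threshold

Above the threshold, the reservoir alone no longer keeps $X$ out of the small segments. Instead we place an expanding set ahead of $X$. We arrange that $F_y$ decays exponentially on $A$ and falls below its value on $B$ by time $t$. We then attach long trees to $A$. Their far ends lag behind, and at time $t$ they still show the higher values that $A$ had earlier.

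Assume $1\le z\le c\tau$, and set
$$k=\lfloor\tau/4\rfloor,\qquad m=\Big\lceil C_1\sqrt{z/(\eta\tau)}\Big\rceil.$$
The constant $C_1$ will depend only on $p$. Since $\eta m^2\le2\eta+2C_1^2z/\tau$, we can then choose $c$ so that $\eta m^2\le1/128$.

Take a complete binary tree with $2^{k-1}$ leaves, add one edge above its root, and replace every edge by a path of length $m$. The path replacing the extra edge is the *stem*. We *attach* this tree to a vertex $v$ by joining its $2^{k-1}$ bottom leaves to $v$. The attached tree has volume at most $3m2^k$.

**Lemma 6.1.** *An attached tree has the following properties.*

(i) *Every subset $U$ of the tree satisfies $|\partial U|\ge\mathrm{vol}(U)/(8m)$.*

(ii) *From any vertex of the stem, the time $\xi$ needed to reach $v$ satisfies $\Pr(km^2/2\le\xi\le t/2)\ge1/2$.*

*Proof.* For (i), we may assume that $U$ is connected. If it has $j$ vertices of degree 3, then $|\partial U|=2+\sum_{w\in U}(d_w-2)\ge j+1$. The edges meeting $U$ form at most $2j+1$ paths, each of length at most $2m$. Hence $\mathrm{vol}(U)\le4m(2j+1)\le8m|\partial U|$.

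For (ii), the depth of the walk is a birth-and-death chain. The expected time to pass from depth $i$ to depth $i+1$ is the volume of depths at most $i$, divided by the number of edges between the two depths. This is at most $4m+1$. So $\mathbb E\xi\le10km^2$, and $\Pr(\xi>t/2)\le5\eta m^2\le1/4$.

On the other hand, the walk must make at least $k-1$ moves between vertices of the unsubdivided tree. The durations of the first $k-1$ moves are independent copies of the exit time from $(-m,m)$ of the rate-1 walk on $\mathbb Z$. This time has mean $m^2$ and variance $(2m^4+m^2)/3\le m^4$. Since $k$ is large, Chebyshev's inequality gives $\Pr(\xi<km^2/2)\le1/4$. □

A *bundle* at $v$ consists of $l=\lceil1/\eta\rceil$ attached trees, $P=3lm2^k$ pendant leaves, and $E=\lfloor\eta P/2\rfloor$ further *exit edges*. We give each $v\in A$ a total of $N$ bundles, with $N$ chosen below. Of its $NE$ exit edges, $n$ are the edges to $X$, and the rest go to distinct sinks. Let $Y_v$ consist of the trees and pendant leaves at $v$, and let $R_v=Y_v\cup\{v\}$. Both $d_v$ and $\mathrm{vol}(Y_v)$ lie in $[NP,2NP]$.

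**Lemma 6.2.** *The Dirichlet eigenvalue $\lambda$ of $R_v$ does not depend on $N$, and $\eta/12\le\lambda\le\eta/4$. The restricted heat kernel $G_A(y)=e^{-yL_{R_v}}(v,v)$ satisfies*
$$\tfrac15e^{-\lambda y}\le G_A(y)\le e^{-\lambda y}.$$

*Proof.* Let $\psi$ be the positive eigenfunction with $\psi(v)=1$. It is the same on every bundle, so its equations do not involve $N$. The test function $\chi_{R_v}$ gives $\lambda\le E/(2P)\le\eta/4$.

By Lemma 6.1 and (F1), $\lambda_{Y_v}\ge1/(128m^2)\ge4\lambda$. On $Y_v$ we have $(L_{Y_v}-\lambda)(\psi-1)=\lambda$, and so $\|\psi\chi_{Y_v}\|\le\frac43\|\chi_{Y_v}\|$. It follows that $\|\psi\|^2\le5d_v$ and $\langle\psi,\chi_{R_v}\rangle\le5NP$. Since
$$\lambda\langle\psi,\chi_{R_v}\rangle=\langle\psi,L_{R_v}\chi_{R_v}\rangle=NE,$$
we get $\lambda\ge E/(5P)\ge\eta/12$.

Finally, $G_A(y)$ is a convex combination of the numbers $e^{-\lambda'y}$ over the eigenvalues $\lambda'\ge\lambda$ of $L_{R_v}$. The weight of $\lambda$ is $d_v/\|\psi\|^2\ge1/5$. □

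Put $\gamma=n/(\eta d_v)$, which is proportional to $1/N$. Let $N$ be the least positive integer with $\gamma e^{-\lambda t}\le\sigma/10$. Since $\sigma\le e^{-\tau}$, this forces $\gamma\le e^{-3\tau/4}$. The choice $N=1$ would give $\gamma\ge n/(12m2^k)\ge e^{-\tau/4}$, so $N\ge2$. Therefore
$$\sigma/20\le\gamma e^{-\lambda t}\le\sigma/10,\qquad\gamma\le e^{-3\tau/4}.\tag{6.1}$$
Also $n\le2\gamma\eta NP<NE$, so the graph is well defined and contains a sink.

**Theorem 6.3.** *Assume (5.1) and $1\le z\le c\tau$. There are a graph of volume at least $2Ks$ and sets $X\subseteq S$ with $\mathrm{vol}(S)=s$, $h_S\le h$, and $\mathrm{vol}(X)>(1-p)s$, such that for all $u\in X$,*
$$\kappa_{t,u}(Ks)\ge c\min\Big\{1,\ \frac{\log K}{\sqrt{tz}}\Big\}.$$

*Proof.* We have $a(y)\le s_1/\mathrm{vol}(A)=4\gamma/3$ and $b(y)\le4\sigma$. Hence Lemma 5.1 applies, and (5.4) gives
$$e^{-\eta y}\le x(y)\le e^{-\eta y}+2e^{-3\tau/4}.$$
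For $v\in A$, conditioning on the first exit from $R_v$ gives
$$0\le F_y(v)-\eta\gamma\int_0^yG_A(y-w)\,x(w)\,dw\le\delta t.$$
Using Lemma 6.2 and $e^{-\lambda y}\ge e^{-\tau/4}$, we obtain
$$F_y(v)\le\gamma\big(\tfrac43e^{-\lambda y}+2\tau e^{-3\tau/4}\big)+\delta t\le2\gamma e^{-\lambda y}\qquad(y\le t),\tag{6.2}$$
$$F_y(v)\ge\tfrac15\gamma e^{-\lambda y}(1-e^{-\tau/2})\ge\tfrac16\gamma e^{-\lambda y}\qquad(t/2\le y\le t).\tag{6.3}$$

These estimates give two comparisons. First, $F_t(v)\le\sigma/5<b(t)$ for $v\in A$. Thus *all of $B$ precedes $A\cup Z$ in the sweep*.

Second, (5.4), (6.1), (6.2), and Lemma 5.1 give
$$x(t)\le e^{-\tau}+2\gamma e^{-\lambda t}+0.26\sigma\le2e^{-\tau}.$$
For a stem vertex $v'\in Y_v$, we have $F_t(v')=\mathbb E[F_{t-\xi}(v);\,\xi\le t]$. By Lemma 6.1, (6.1), (6.3), and (5.3),
$$F_t(v')\ge\frac{\sigma}{240}\,e^{\lambda km^2/2}\ge\frac{1-p}{4800}\exp\Big(-\tau-z+\frac{C_1^2z}{120}\Big).$$
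Since $z\ge1$, this exceeds $2e^{-\tau}$ when $C_1$ is large enough. By (5.2), *all stems precede $X\setminus\{u\}$ in the sweep*. Their total volume is at least
$$2mlN|A|\ge\tfrac13\,2^{-k}\,\mathrm{vol}(A)=\frac{2^{-k}s_1}{4\gamma}\ge s_1.$$

Now let $T$ be a segment of volume at most $Ks$. By the first comparison, $T$ avoids $A\cup Z$. Lemmas 2.1 and 6.1 show that at least $\mathrm{vol}(T\setminus X)/(8m)$ edges leave $T$ from $T\setminus X$. If $T$ meets $X\setminus\{u\}$, then it contains all stems, so $\mathrm{vol}(T\setminus X)\ge\mathrm{vol}(T)/2$. Otherwise $T\cap X\subseteq\{u\}$, and at least half of the neighbors of $u$ lie outside $T$. In both cases $h_T\ge1/(16m)$. The theorem follows, since $\eta\tau=\tau^2/t\ge\log^2K/(4t)$. □

## 7. A Lower Bound for All Diffusions

Let $\mathbf W=(I+W)/2$. A *diffusion* from $u$ is a distribution $\sum_kc_k\mathbf W^k(u,\cdot)$ with $c_k\ge0$, $\sum_kc_k=1$, and $c_0<1$. Lazy random walks, PageRank, and heat kernel pagerank are all of this form, except when they are concentrated on the seed.

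**Theorem 7.1.** *Let $s$ be large, $s^{-1/10}\le h\le1/2$, and $2\le K\le s$. There is a graph of volume at least $2Ks$ containing a set $X$ with $s/2\le\mathrm{vol}(X)\le s$ and $h_X\le h$ that has the following property. For every seed in the graph and every diffusion, every segment of volume at most $Ks$ has Cheeger ratio at least $c\phi$, where $c$ is absolute and*
$$\phi=\min\Big\{1,\sqrt{h\log s/\log K}\Big\}.$$

Let $m=\lceil80/\phi\rceil$, $r=\lceil s^{1/10}\rceil$, and $q=\lceil r/h\rceil$. Take a graph $\Gamma$ on $N$ vertices as in (F4). Replace each edge by a path with interior vertices $1,\dots,4m$, and add the chords $\{4i+1,4i+3\}$ and $\{4i+2,4i+4\}$ for $0\le i<m$. The resulting graph $\Gamma'$ is cubic. Now replace each vertex of $\Gamma'$ by $q$ copies and each edge by a complete bipartite graph. This gives a $3q$-regular graph $X$ on $n=qN(1+6m)$ vertices.

We give $X$ two reservoirs, $(A,A')$ and $(B,B')$, with $|A|=|B|=r$. Then $h_1=h_X=2r/(3q+2r)$ lies in $[h/4,h]$. We take
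$$|A'|=\lceil4Ks/r\rceil,\qquad|B'|=\lceil2(n+|A'|)/h_1\rceil.$$
Let $N$ be the largest even integer for which $\mathrm{vol}(X)\le s$. Since $q=O(s^{1/5})$ and $m=O(s^{1/20})$, we have $N\ge\sqrt s$ and $\mathrm{vol}(X)\ge s/2$. The probabilities $\alpha$ and $\beta$ with which $W$ steps into $X$ from $A$ and from $B$ satisfy
$$\frac{h_1}{20K}\le\alpha\le\frac{h_1}{8K},\qquad\alpha\ge\frac n{5s^2},\qquad\beta\le\frac{h_1\alpha}2.\tag{7.1}$$

To prove Theorem 7.1, we first show that $X$ expands, and then that much of $X$ comes late in every sweep.

**Lemma 7.2.** *For $U\subseteq X$, the number $e$ of edges between $U$ and $X\setminus U$ is at least $\frac q{165m}\min\{|U|,n-|U|\}$.*

*Proof.* For $x\in\Gamma'$, let $g(x)$ be the fraction of its copies that lie in $U$. An edge $\{x,y\}$ contributes $g(x)(1-g(y))+g(y)(1-g(x))$ to $e/q^2$. This is at least $|g(x)-g(y)|$, and also at least $\min\{g(x),1-g(x)\}$. So both $V=\sum_{x\sim y}|g(x)-g(y)|$ and $\sum_x\min\{g(x),1-g(x)\}$ are at most $e/q^2$.

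Let $\mu$ be a median of $g$ on $\Gamma$. Replacing $U$ by its complement if necessary, we may assume $\mu\le1/2$. Applying (F4) to the level sets of $g$ gives $\sum_{x\in\Gamma}|g(x)-\mu|\le6V$. Comparing each interior vertex with an end of its path, we get
$$\sum_{x\in\Gamma'}|g(x)-\mu|\le6(1+12m)V+4mV\le82mV.$$
Since $g\le\min\{g,1-g\}+2|g-\mu|$, we conclude that $|U|/q\le165me/q^2$. □

**Lemma 7.3.** *For every seed and every diffusion, a segment of volume at most $Ks$ omits at least $3n/8$ vertices of $X$.*

*Proof.* Consider a function that is constant on each of $A',A,X,B,B'$, with values $v_1,\dots,v_5$, and put $\Delta_i=v_i-v_{i+1}$. Applying $\mathbf W$ gives another such function, with differences
$$\begin{aligned}
\Delta_1'&=\tfrac\alpha2(\Delta_1+\Delta_2),&\quad\Delta_2'&=\big(1-\tfrac\alpha2-\tfrac{h_1}4\big)\Delta_2+\tfrac{1-\alpha}2\Delta_1+\tfrac{h_1}4\Delta_3,\\
\Delta_4'&=\tfrac\beta2(\Delta_3+\Delta_4),&\Delta_3'&=\big(1-\tfrac\beta2-\tfrac{h_1}4\big)\Delta_3+\tfrac{1-\beta}2\Delta_4+\tfrac{h_1}4\Delta_2.
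\end{aligned}\tag{7.2}$$
In particular, $\mathbf W$ preserves the condition that all $\Delta_i\ge0$.

By reversibility, the sweep from $u$ sorts the vertices by $\sum_kc_k\mathbf W^k\chi_u$. Suppose first that $u\in A\cup A'$. Outside the class of $u$, we may by symmetry replace $\chi_u$ by a multiple of the indicator of that class. For $k\ge1$, both $\mathbf W^k\chi_A$ and $\mathbf W^k\chi_{A'}$ have all $\Delta_i\ge0$ and $\Delta_2>0$. So whichever of $A,A'$ does not contain $u$ precedes all of $X$, and by Lemma 2.1 the segment avoids $X$. The same argument applies to $u\in B\cup B'$.

Now let $u\in X$. The restriction of $\mathbf W$ to $X$ is $(1-h_1/2)Q$, where $Q$ is symmetric and stochastic. Put $g=\frac\alpha2\chi_A+\frac\beta2\chi_B$ and $e_k=n(1-h_1/2)^kQ^k\chi_u$, extended by zero outside $X$. By induction on $k$,
$$n\mathbf W^k\chi_u=e_k+\sum_{j<k}(1-h_1/2)^j\,\mathbf W^{k-1-j}g.\tag{7.3}$$
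The values of $\mathbf Wg$ are $\big(\frac\alpha4,\frac\alpha4,\frac{h_1(\alpha+\beta)}8,\frac\beta4,\frac\beta4\big)$. By (7.1), its differences are nonnegative, with $\Delta_2\ge\alpha/8$. In (7.2) we may therefore drop $\Delta_1,\Delta_4$ and replace $\beta$ by $\alpha$ to obtain a lower bound. The remaining $2\times2$ matrix has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $1-\alpha/2$ and $1-\alpha/2-h_1/2\ge0$. Hence $\Delta_2(\mathbf W^ig)\ge\frac\alpha{16}(1-\alpha/2)^i$ for all $i\ge0$. So the sum in (7.3) is larger on $A$ than on $X$ by at least
$$\omega_k=\frac\alpha{16}\Big(1-\frac\alpha2\Big)^k\sum_{j<k}\Big(1-\frac{h_1}2\Big)^j.$$

Let $j_0=\lfloor\frac12\log_2N\rfloor$ and $R=2mj_0\ge\frac m2\log s$. Call a vertex of $X$ *far* if its distance from $u$ within $X$ exceeds $R$. Crossing a subdivided edge of $\Gamma$ takes more than $2m$ steps, so the ball of radius $R$ lies over at most $2^{j_0+3}\le8\sqrt N$ edges of $\Gamma$. Thus at least $n/2$ vertices are far. By (F3), the average of $e_k$ over the far vertices is at most
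$$2(1-h_1/2)^k\min\{1,ne^{-R^2/(2k)}\}.$$

We claim that this is at most $\omega_k/4$ for every $k\ge1$. Since $1-h_1/2\le e^{-h_1/4}(1-\alpha/2)$, it suffices to show that
$$128\,e^{-h_1k/4}\min\{1,ne^{-R^2/(2k)}\}\le\alpha\sum_{j<k}(1-h_1/2)^j.$$
If $k\ge52h_1^{-1}\log K$, the left side is at most $128K^{-13}$ and the right side is at least $1/(20K)$. For smaller $k$, the choice of $m$ gives $R^2/(2k)\ge3\log s$. The left side is then at most $128ns^{-3}\le\alpha$. This proves the claim.

Also $e_0$ vanishes on the far vertices. By Markov's inequality, at least three quarters of them satisfy $\sum_kc_ke_k(v)<\sum_kc_k\omega_k$. These vertices come after all of $A$, so the segment omits them. □

*Proof of Theorem 7.1.* Let $T$ be such a segment, and let $U=T\cap X$. By Lemma 7.3, $n-|U|\ge\frac38|U|$. The vertices of $X$ have degree at most $5q$, so by Lemma 7.2 at least $\mathrm{vol}(U)/(2200m)$ edges leave $T$ from $U$. Lemma 2.1 applies to all other vertices of $T$. Hence $h_T\ge1/(2200m)\ge c\phi$. □

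## 8. The Worst-Case Cheeger Ratio and Local Partitioning

Let $\kappa^*=\kappa^*(s,h,p,t,K)$ be the least number with the following property. Whenever $\mathrm{vol}(G)\ge2Ks$, $\mathrm{vol}(S)\le s$, and $h_S\le h$, the seeds $u\in S$ with $\kappa_{t,u}(Ks)\le\kappa^*$ have volume at least $p\,\mathrm{vol}(S)$. Combining the preceding sections, we obtain the following.

**Theorem 8.1.** *Fix $0<p<1$, assume (5.1), and let $z=\log K-ht/(1-p)$.*

(i) *If $z\le-C$, then $\kappa^*\ge1/2$.*

(ii) *If $1\le z\le cht$, then*
$$c\min\left\{1,\frac1t\Big(\log s+\frac{\log^2K}z\Big)\right\}\le(\kappa^*)^2\le\frac Ct\left(\log s+\frac{\log^2K}z\log\Big(2+\frac{\log s}{\log K}\Big)\right).$$

*Proof.* Part (i) is Theorem 5.2, and the upper bound in (ii) is Theorem 4.2. Theorem 6.3 gives the lower bound with the term $\log^2K/z$ alone. If $K>s$, this term exceeds $\log s$. If $K\le s$, then Theorem 7.1 supplies the term $\log s$, since $\log K\le2\eta t$. □

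For the parameters of [Chung 09], we have $\tau=\frac83\log s$, and the two bounds agree up to a constant.

**Corollary 8.2.** *Let $s$ be large, $s^{-1/11}\le h\le c$, $p=1/4$, and $t=2h^{-1}\log s$.*

(i) *If $2s\le Ks\le cs^{11/3}$, then $\kappa^*\ge1/2$.*

(ii) *If $Ks=s^{11/3+\epsilon}$ with $1/\log s\le\epsilon\le c$, then $\kappa^*=\Theta\big(\min\{1,\sqrt{h/\epsilon}\}\big)$.*

Thus Theorem 7.3 of [Chung 09] is false with its volume bound $2s$. This is not for lack of small segments, since for $K=2$ the first vertex of the sweep in Theorem 5.2 has degree $o(s)$. The theorem becomes true, up to the constant in its Cheeger ratio, when $2s$ is replaced by $s^{11/3+\epsilon}$ for a fixed small $\epsilon>0$. The exponent $11/3$ cannot be lowered. At volume $es^{11/3}$, the factor $\sqrt{\log s}$ returns in full.

Two steps of the argument in [Chung 09] fail. Its Lemma 3.1 asserts that the second Dirichlet eigenvalue is at least twice the first, but an edge in a 4-regular graph has Dirichlet eigenvalues $3/4$ and $5/4$. Its Theorem 6.1 omits the additive term that arises when only segments of bounded volume are known to expand (compare [Kwok and Lau 12, Theorem 2.2]).

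Tuning the temperature reduces the volume needed, but it does not restore the original claim. For $e^2\le K\le s$, Theorem 4.2 with $t=\log K/(2\eta)$ gives the ratio $O(\sqrt{h\log s/\log K})$ from a single sweep. This is the guarantee of [Kwok and Lau 12, Oveis Gharan and Trevisan 12]. In the range of Theorem 7.1, no choice of seed or diffusion improves it by more than a constant factor when it is below 1.

We do not know whether the factor $\log(2+\log s/\log K)$ in Theorem 8.1 is needed. It affects the order of the bound only when $K=s^{o(1)}$ and $z=o(\log K)$. Our examples also have unbounded degrees, and it would be interesting to know whether the same threshold holds for graphs of bounded degree.

## References

[Andersen and Chung 07] R. Andersen and F. Chung. "Detecting Sharp Drops in PageRank and a Simplified Local Partitioning Algorithm." In *Proceedings of TAMC 2007*, pp. 1–12.

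[Andersen et al. 06] R. Andersen, F. Chung, and K. Lang. "Local Graph Partitioning Using PageRank Vectors." In *Proceedings of FOCS 2006*, pp. 475–486.

[Bollobás 88] B. Bollobás. "The Isoperimetric Number of Random Regular Graphs." *European J. Combin.* 9 (1988), 241–244.

[Carne 85] T. K. Carne. "A Transmutation Formula for Markov Chains." *Bull. Sci. Math.* 109 (1985), 399–405.

[Chan et al. 17] S. O. Chan, T. C. Kwok, and L. C. Lau. "Random Walks and Evolving Sets: Faster Convergences and Limitations." In *Proceedings of SODA 2017*. arXiv:1507.02069.

[Chung 07] F. Chung. "Random Walks and Local Cuts in Graphs." *Linear Algebra Appl.* 423 (2007), 22–32.

[Chung 09] F. Chung. "A Local Graph Partitioning Algorithm Using Heat Kernel Pagerank." *Internet Mathematics* 6:3 (2009), 315–330.

[Kwok and Lau 12] T. C. Kwok and L. C. Lau. "Finding Small Sparse Cuts Locally by Random Walk." arXiv:1204.4666, 2012.

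[Kwok et al. 17] T. C. Kwok, L. C. Lau, and Y. T. Lee. "Improved Cheeger's Inequality and Analysis of Local Graph Partitioning Using Vertex Expansion and Expansion Profile." *SIAM J. Computing* 46:3 (2017), 890–910.

[O'Donnell and Witmer 12] R. O'Donnell and D. Witmer. "Markov Chain Methods for Small-Set Expansion." arXiv:1204.4688, 2012.

[Oveis Gharan and Trevisan 12] S. Oveis Gharan and L. Trevisan. "Approximating the Expansion Profile and Almost Optimal Local Graph Clustering." In *Proceedings of FOCS 2012*. arXiv:1204.2021.

[Sağlam 18] M. Sağlam. "Near Log-Convexity of Measured Heat in (Discrete) Time and Consequences." In *Proceedings of FOCS 2018*. arXiv:1808.06717.

[Spielman and Teng 04] D. Spielman and S.-H. Teng. "Nearly-Linear Time Algorithms for Graph Partitioning, Graph Sparsification, and Solving Linear Systems." In *Proceedings of STOC 2004*, pp. 81–90.

[Varopoulos 85] N. Th. Varopoulos. "Long Range Estimates for Markov Chains." *Bull. Sci. Math.* 109 (1985), 225–252.
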